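# The lgg of Two Atoms: a Short Proof of Scope and a Criterion for No Isolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estruch, Ferri, Hernández-Orallo and Ramírez-Quintana state that the instances of the least general generalisation (lgg) of two atoms form a 1-generalisation for the distance of Ramon, Bruynooghe and Van Laer. The statement has two parts, Scope and No Isolation. We prove Scope, for all atoms over any signature, by one short count that assumes no metric or lattice inequality. No Isolation is false in general, so the statement cannot be proved as printed. We determine when it holds: for two distinct atoms, taken up to renaming in a language with a constant, it holds if and only if their lgg has no repeated variable.

**keywords:** distance-based methods, lgg, betweenness, linear patterns.

## 1 Introduction

A distance tells us which cases are alike, and a pattern tells us what they share. If a pattern is to explain a decision taken with a distance, the two should agree. Estruch et al. [3] express this agreement by two conditions on a generalisation of two objects. It must contain everything lying between them (*Scope*), and each of its members must have a nearest neighbour inside it (*No Isolation*). Their main result, Proposition 7, asserts both conditions for the instances of Plotkin's lgg [5], with the distance between atoms of [7].

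Consider, however, the atoms $p(c,c)$ and $p(e,e)$, where $c$ and $e$ are different constants. Their lgg is $p(X,X)$. We can move away from $p(c,c)$ by altering one argument, but to reach another instance of the pattern we must alter both, which costs more. Thus $p(c,c)$ is isolated, and **Proposition 7 of [3] is false as stated**. In this paper we prove its Scope part at full strength, and we replace its No Isolation part by a necessary and sufficient condition.

The closest earlier argument is that of [3]. It obtains Scope from two auxiliary propositions, one on overlapping skeletons and one on the "reflection" of variables between three lggs. We keep its order of treating symbols first and variables second. The first stage becomes an identity between finite sets, and the second becomes inclusion–exclusion with one injection.

Another route goes through the theory of distances on generality orders, due to Ramon and Bruynooghe [6] and De Raedt and Ramon [2] (see [1, Section 3.1] for a summary). Scope follows quickly once the size of atoms is known to be strictly monotone and to satisfy their diamond inequality. That inequality contains the difficulty, and we do not use it. Our only imported fact is the recursive description of the lgg [5, 8]. Describing a term by its labelled paths and the coincidences between them is a standard device, familiar from path indexing and feature terms.

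Section 2 recalls the two conditions. Section 3 expresses the distance by counting paths, proves Scope, and then settles No Isolation. Section 4 concludes.

## 2 Generalisation with Respect to a Distance

We use the following notion from [3], with $k=1$. Let $B(x,\epsilon)=\{y: d(x,y)<\epsilon\}$.

**Definition 1.** *An operator $\Delta$, assigning a set of points to each pair of points, is a 1-generalisation if these conditions hold for all $a,b$:*

1. *(No Isolation) If $x\in\Delta(a,b)$, $\epsilon>0$ and $B(x,\epsilon)$ has a point other than $x$, then it has a point of $\Delta(a,b)$ other than $x$.*
2. *(Scope) If $d(a,x)+d(x,b)\le d(a,b)$, then $x\in\Delta(a,b)$.*

Below, distances and radii lie in $\mathbb Z^2$, added componentwise and ordered lexicographically. No Isolation is then equivalent to:

> **(N)** For each $x\in\Delta(a,b)$ and each $y\ne x$, some $z\in\Delta(a,b)\setminus\{x\}$ satisfies $d(x,z)\le d(x,y)$.

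Indeed, (N) clearly implies No Isolation, and the converse follows by taking $\epsilon=d(x,y)+(0,1)$. This agrees with the nearest-atom reading adopted in [3, Section 4.2].

## 3 The lgg Operator on Atoms

We regard an atom as a term whose head is a predicate symbol. Every symbol has a fixed arity, and variables have no head symbol. As points of the space, atoms that differ by a renaming of variables are identified. Equality between subterms is always literal.

### 3.1 The distance in terms of paths

Write $s\wedge t$ for the lgg of $s$ and $t$. By [5, 8], it is computed by the rule

$$f(s_1,\dots,s_n)\wedge f(t_1,\dots,t_n)=f(s_1\wedge t_1,\dots,s_n\wedge t_n).$$

When $s$ and $t$ have no common head symbol, $s\wedge t$ is a variable $Z_{s,t}$, with different variables for different pairs $(s,t)$. In particular, two atoms with different predicates have a variable as their lgg.

**Definition 2** ([3, 7]). *Let $F(t)$ be the number of occurrences of predicate and function symbols in $t$. Let $V(t)$ be the sum of the squares of the numbers of occurrences of its variables. Put $size(t)=(F(t),V(t))$ and*

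$$d(s,t)=size(s)+size(t)-2\,size(s\wedge t).$$

*The set $\Delta(a,b)$ consists of all atoms that are instances of $a\wedge b$.*

Our paths record the symbols they pass through. The empty path leads to $t$ itself. If the path $u$ leads to the subterm $t|_u=f(t_1,\dots,t_n)$, then the path $ufi$ leads to $t_i$.

**Definition 3.** *Put $S(t)=\{uf : t|_u \text{ exists and has head } f\}$. Let $D(s,t)$ be the set of paths $u$ such that $s|_u$ and $t|_u$ both exist and have no common head symbol. Put*

$$E(s,t)=\{(u,v)\in D(s,t)^2 : s|_u=s|_v \text{ and } t|_u=t|_v\}.$$

The rule for the lgg says that $S(s\wedge t)=S(s)\cap S(t)$, that $D(s,t)$ consists of the paths to variables of $s\wedge t$, and that $E(s,t)$ consists of the ordered pairs of paths to the same variable. A variable with $n$ occurrences gives $n^2$ such pairs. Hence

$$size(s\wedge t)=\bigl(|S(s)\cap S(t)|,\ |E(s,t)|\bigr),\qquad size(t)=\bigl(|S(t)|,\ |E(t,t)|\bigr).\tag{1}$$

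So the first coordinate of $d(s,t)$ is the size of the symmetric difference of $S(s)$ and $S(t)$. If it is zero, then $E(s,t)=E(s,s)\cap E(t,t)$, and the second coordinate is positive unless $s$ and $t$ differ by a renaming.

Note also that $S(s)\subseteq S(t)$ means that $t$ arises from $s$ by replacing the variable occurrences, independently, by terms. In that case $t$ is an instance of $s$ exactly when occurrences of the same variable receive the same term.

### 3.2 Scope

**Proposition 1.** *For any atoms $a,b,x$, if $d(a,x)+d(x,b)\le d(a,b)$, then $x$ is an instance of $a\wedge b$.*

*Proof.* The hypothesis reads

$$size(x)+size(a\wedge b)\le size(a\wedge x)+size(b\wedge x).\tag{2}$$

By (1), the first coordinate on the left exceeds that on the right by

$$|S(x)\setminus(S(a)\cup S(b))|+|(S(a)\cap S(b))\setminus S(x)|.$$

Both summands must therefore vanish:

$$S(a)\cap S(b)\subseteq S(x)\subseteq S(a)\cup S(b).\tag{3}$$

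By the first inclusion, $x|_u$ exists for every $u\in D(a,b)$, and it suffices to show that

$$G=\{(u,v)\in E(a,b): x|_u=x|_v\}$$

is the whole of $E(a,b)$. Write $E_a=E(a,x)$, $E_b=E(b,x)$ and $E_x=E(x,x)$. We compare the intersection and the union of $E_a,E_b$ with those of $E_x,G$.

*(i) $E_a\cap E_b\subseteq E_x\cap G$.* Let $(u,v)\in E_a\cap E_b$. Each of $a,b,x$ has equal subterms at $u$ and $v$. At these paths $x$ shares a head with neither $a$ nor $b$. By (3), $x$ has a variable there, and $a,b$ share no head there. So $(u,v)\in E_x\cap G$.

*(ii) $|E_a\cup E_b|\le|E_x\cup G|$.* Take a pair $(u,v)$ in $E_a\cup E_b$ but not in $E_x\cup G$; by symmetry, say it is in $E_a$. Then $t=x|_u=x|_v$ is not a variable, and its head is not the head of $a|_u=a|_v$. By (3), all the symbols of these two copies of $t$ come from $b$. That is, $S(t)\subseteq S(b|_u)$ and $S(t)\subseteq S(b|_v)$. In particular $u,v\in D(a,b)$, so $(u,v)\notin G$ forces $b|_u\ne b|_v$.

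These two terms both arise by filling in the variable occurrences of $t$. Hence some path $w$ to a variable of $t$ has $b|_{uw}\ne b|_{vw}$. Choose one, and map

$$(u,v)\longmapsto(uw,vw).$$

The image is in $E_x$. It is not in $E_b$, by the choice of $w$, and it is not in $E_a$, because $a|_{uw}$ does not exist. The map is injective, since $u$ and $v$ are the only prefixes of $uw$ and $vw$ in $D(a,b)$, a set of paths to leaves of $a\wedge b$. We have thus injected $(E_a\cup E_b)\setminus(E_x\cup G)$ into $(E_x\cup G)\setminus(E_a\cup E_b)$, which proves (ii).

The first coordinates in (2) are equal. Comparing the second coordinates, and then adding (i) and (ii), we get

$$|E_x|+|E(a,b)|\ \le\ |E_a|+|E_b|\ \le\ |E_x|+|G|.\tag{4}$$

Since $G\subseteq E(a,b)$, it follows that $G=E(a,b)$. ∎

Equality holds throughout (4), so (2) is never strict. The same count therefore reproves the known triangle inequality for $d$.

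*Example 1.* Let $a=p(f(c),f(e))$, $b=p(c,c)$ and $x=p(f(X),f(X))$. Then

$$d(a,x)+d(x,b)=(2,0)+(4,-4)=(6,-4)=d(a,b),$$

and $x$ is an instance of $a\wedge b=p(Y,Z)$. The pair $(p1,p2)$ lies in $E_b$ but not in $E_x\cup G$. The injection sends it to $(p1f1,p2f1)$, where $x$ repeats a variable and $a$ has different constants. Observe that the arguments of $x$ are copied from neither $a$ nor $b$, contrary to the description of intermediate atoms in [3, Proposition 5].

### 3.3 No Isolation

We first check the counterexample from the introduction.

*Example 2.* Let $a=p(c,c)$ and $b=p(e,e)$, so that $\Delta(a,b)$ consists of the atoms $p(t,t)$. The atom $p(X,c)$ is at distance $(3,0)-(2,1)=(1,-1)$ from $a$. For $t\ne c$, the lgg of $a$ and $p(t,t)$ is $p(Z,Z)$, so their distance has first coordinate at least $2$. Hence $B(a,(1,0))$ contains $p(X,c)$ but meets $\Delta(a,b)$ only in $a$. This remains so if renamings are not identified.

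The argument in [3] replaces a constant in the substitution $\sigma$ by a variable, and takes the resulting change in $(a\wedge b)\sigma$ to have length $(1,-1)$. When the substituted variable is repeated, several positions change at once. Repetition turns out to be the only obstruction for a non-ground pattern. Call a term *linear* if no variable occurs in it twice.

**Proposition 2.** *Suppose that the language has a constant $c$, and let $g$ be a non-ground atom or a variable. The set $I$ of atoms that are instances of $g$ satisfies* (N), *with $I$ in place of $\Delta(a,b)$, if and only if $g$ is linear.*

*Proof.* Suppose that $X$ is repeated in $g$. Obtain $x\in I$ by replacing every other variable of $g$ by $c$. Obtain $y\ne x$ by changing one occurrence of $X$ in $x$ to a new variable. Then $d(x,y)$ has first coordinate $0$, so any $z\in I$ with $d(x,z)\le d(x,y)$ has $S(z)=S(x)$. Its variables sit exactly at the occurrences of $X$, and they are all equal because $z$ is an instance of $g$. Thus $z=x$ up to renaming, and (N) fails.

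Now suppose that $g$ is linear, so that $I=\{z:S(g)\subseteq S(z)\}$. Let $x\in I$ and $y\ne x$. If $y\in I$, take $z=y$. Otherwise $S(y)$ omits an element of $S(x)$, so $d(x,y)$ has first coordinate at least $1$. There are two cases.

- *$x$ has at least two variable occurrences.* If they are all equal, make them distinct; otherwise make them all equal. This gives $z\ne x$ with $S(z)=S(x)$. Then $z\in I$ and $d(x,z)<d(x,y)$.

- *$x$ has at most one variable occurrence.* Choose a leaf of $x$ at or below a variable position of $g$. Replace it by a new variable if it is a constant, and by $c$ if it is a variable. This gives $z\in I$ with $d(x,z)=(1,-1)$. We are done unless $d(x,y)$ has first coordinate exactly $1$, in which case $S(y)=S(x)\setminus\{uf\}$ for some $uf$. The variables of $m=x\wedge y$ then occur only at $u$ and possibly at the variable position of $x$. They are distinct, as $x|_u$ is not a variable, so $V(m)\le V(x)+1$. Also $E(x,y)\subseteq E(y,y)$, so $V(m)\le V(y)$. Hence $V(x)+V(y)-2V(m)\ge-1$, that is, $d(x,y)\ge(1,-1)$. ∎

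We can now state the correct form of [3, Proposition 7].

**Theorem 1.** *Consider atoms up to renaming, with $d$ and $\Delta$ as in Definition 2.*

1. *$\Delta(a,b)$ satisfies Scope for all atoms $a,b$.*
2. *If the language has a constant and $a,b$ are not one and the same ground atom, then $\Delta(a,b)$ satisfies No Isolation if and only if $a\wedge b$ is linear.*

*Proof.* Part 1 is Proposition 1. The lgg is ground only when $a$ and $b$ are the same ground atom, so part 2 follows from Proposition 2. ∎

In the excluded case $\Delta(a,a)=\{a\}$, and No Isolation fails as soon as the space has a second point.

## 4 Conclusions

The lgg of two atoms covers every atom lying between them. Once $V$ is read as a number of pairs of paths, the proof is an application of inclusion–exclusion. The other half of the statement in [3] fails: for distinct atoms in a language with a constant, isolated points appear exactly when the lgg repeats a variable.

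If both conditions are wanted, the pattern can be weakened by giving each variable occurrence of the lgg its own name. This only enlarges the set of instances, so Scope is preserved. By Proposition 2, No Isolation then holds for all distinct atoms in a language with a constant. The price is that the pattern no longer expresses equalities between arguments.
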